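# THE PRICE OF CONGESTION: MINIMAX BUDGETED ROUTING WITH UNKNOWN SERVICE TIMES

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that routes requests to large language model (LLM) services causes much of its own latency, because every request it starts occupies capacity that later requests need. We study budgeted routing with delay-discounted rewards in the presence of this congestion. Each of $K$ service options has an unknown joint law of quality and service time, capacity is limited by an arbitrary downward-closed constraint, and requests may be held or cancelled. The benchmark is the optimal adaptive policy that knows all the laws. We prove that the minimax regret over $T$ rounds is $\widetilde\Theta(\sqrt{KT}+K\Psi)$, where $\Psi$ is the sum of the first $\lfloor T/K\rfloor$ values of the discount kernel. The upper bound has no dependence on the load, the number of servers, the state space, the mixing time, the budget, or the tails of the service times. The budget holds on every sample path. The main tool is a reservoir emulator. It converts censored, concurrent jobs with an unknown law into virtual jobs that follow a chosen estimate of that law, up to negligible total variation. The result is statistical, and we do not claim efficient planning.

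## 1 Introduction

The value of an LLM response falls while its user waits. *The Price of Waiting* (Anonymous, 2027) models this with a known discount kernel and a hard budget for premium service. It proves regret $\widetilde O(\sqrt{KT}+K\Psi_g^{\mathrm{cert}}(T))$, where $\Psi_g^{\mathrm{cert}}$ sums the largest value that a pending request can still deliver. Queueing motivates that model, but its theorems assume that routing does not affect delay. This leaves open whether a router can learn as quickly when it creates the queues itself.

Congestion changes the benchmark. Without it, an optimal policy is a fixed allocation of requests to services. With it, the best decision can depend on the backlog, the remaining budget, and the age of every running job. This is a control problem with exponentially many states.

Congestion also changes what must be estimated. From $n$ samples, an arbitrary service-time distribution function can be learned to accuracy $n^{-1/2}$, but the law cannot be learned at that rate in total variation. A policy computed for an estimated model may therefore see very different trajectories in the real system. In addition, every cancellation censors a sample.

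Our key observation is that a router can choose when to report a completion to its own policy. By postponing reports slightly, using a reservoir of earlier observations, it can make the policy see the estimated model itself. The state never drifts from the planned law, and estimation error is paid for one request at a time. Our contributions are as follows.

(1) We prove regret $\widetilde O(\sqrt{KT}+K\Psi)$ against the optimal adaptive policy, for every capacity constraint, budget, and collection of outcome laws (Theorem 3). Service times may be heavy-tailed, infinite, and dependent on quality.

(2) We construct an emulator that transfers any policy from an estimated model to the real system, under concurrency and adaptive censoring (Theorem 2).

(3) We show that the hard-budget oracle can be divided into short policies with proportional budgets, without any mixing assumption (Theorem 1).

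(4) We prove a lower bound that matches up to logarithms for every kernel, including the factor $K$ in the delay term. We also show that cancellation is necessary (Theorem 4).

**Related Work.** *Delayed feedback and budgets.* Lancewicki et al. (2021) treat unrestricted reward-dependent delays, and Badanidiyuru et al. (2018) treat hard budgets. Anonymous (2027) combines these features with discounting, and we reuse its idea of bounding all pending value by a sum of the kernel. Its delay lower bound uses two arms and has no factor $K$. None of these models has congestion.

*Learning in queues.* General regret bounds for Markov decision processes grow with the number of states and the diameter (Jaksch et al., 2010). Better bounds are known for admission control with exponential service (Cohen et al., 2022; Weber et al., 2024) and for one server with geometric service (Choi et al., 2026). Closest in its guarantee is Saketos et al. (2026), which obtains $\widetilde O(\sqrt{KT})$ regret against the optimal policy for one finite-buffer queue with i.i.d. per-round capacity. These papers use holding costs or queue lengths, so our theorem does not formally contain them. Cayci et al. (2020) allow interruption and heavy tails, with one task running at a time. We know of no earlier minimax result covering concurrent jobs, arbitrary service laws, and the optimal adaptive benchmark.

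*Inexact distributions.* Moseley et al. (2025) and Gast et al. (2026) make the Gittins policy robust to errors in job-size distributions. For episodic problems, Zhuo & Nagarajan (2026) obtain regret independent of the support size under strong monotonicity, which concerns how an optimal policy performs under a shifted law. Our emulator needs no such property of the policy.

*Techniques.* The emulator builds on the independence of online conformal $p$-values (Vovk et al., 2005) and on the classical transformation of lifetimes into exponential variables by their cumulative hazards. Theorem 1 combines necklace splitting (Hobby & Rice, 1965; Alon, 1987) with the sequential coupling of Marton (1986). Our exploration lottery uses the minimax and exchangeability argument behind stable lotteries (Cheng et al., 2020).

## 2 Problem Formulation

There are $T$ rounds and $K$ arms, with $2\le K\le T$. An arm is a service option, such as one LLM at one priority tier. Arm $i$ has a known price $c_i\ge0$. It also has an unknown law $\mathsf P_i$ of a reward $R\in[0,1]$ and a service time $S\in\{1,2,\dots\}\cup\{\infty\}$.

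**Requests.** One request arrives per round. Its type $\xi$ is observed and is drawn independently from a known law on a finite set. The type specifies a set of eligible arms and a nonincreasing kernel $g_\xi:\mathbb N_0\to[0,1]$. An empty eligible set represents a round with no arrival. All kernels are bounded by a known nonincreasing $g$ with $g(0)=1$. Define
$$\Psi=\sum_{d=0}^{\lfloor T/K\rfloor-1}g(d).$$

**Decisions and capacity.** After each arrival, the controller may cancel running jobs and start waiting requests on eligible arms. A request is started at most once and need not be started at all. Starting it on arm $i$ costs $c_i$, and total spending must never exceed $B$. The vector counting the running jobs on each arm must lie in a known, nonempty, downward-closed set $\mathcal C\subseteq\mathbb N_0^K$.

**Assumption 1 (Fresh jobs).** A job started on arm $i$ draws $(R,S)\sim\mathsf P_i$ independently of the past. The coordinates $R$ and $S$ may be arbitrarily dependent.

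**Feedback and objective.** Suppose that a request arrives in round $t$ and starts in round $s$. Unless cancelled, it completes at the end of round $s+S-1$, reveals $R$, and earns $R\,g_\xi(s+S-1-t)$. The delay therefore includes the wait for capacity. Only completions by round $T$ count.

Let $\mathrm{OPT}$ be the largest expected reward of a feasible, non-anticipating controller that knows every $\mathsf P_i$. The regret $\mathrm{Reg}(T)$ is $\mathrm{OPT}$ minus the learner's expected reward.

**Examples.** The set $\mathcal C$ can describe parallel server pools, shared memory, or a machine that holds one model at a time. The benchmark includes every state-dependent rule for dispatching to first-come-first-served queues. Type-dependent outcome laws are represented by separate arms. The uncongested setting of Anonymous (2027) corresponds to $\mathcal C=\mathbb N_0^K$ with two arms per LLM, apart from its conventions for fractional delays and completions after round $T$.

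## 3 Structural Properties of the Budgeted Oracle

**Conventions.** The symbols $\mathsf c_0,\dots,\mathsf c_4$ denote sufficiently large absolute constants. The symbol $C$ denotes absolute constants that do not depend on $\mathsf c_3$ or $\mathsf c_4$. Let $\ell$ be the least power of two with $\ell\ge\mathsf c_0\ln T$. A probability is *negligible* if it is at most $T^{O(1)}2^{-\ell}$, with an exponent independent of $\mathsf c_0$. We choose $\mathsf c_0$ so that all such probabilities below are at most $T^{-5}$.

**Ticks.** We first split large atoms of the service time. Divide each round into $\kappa=\lceil2\log_2T\rceil\le\ell$ ticks, and put $H=\kappa T$. For each job, draw an independent $G$ with $\Pr(G=j)=2^{-j}$ for $j\ge1$. Give the job the lifetime
$$Z=(S-1)\kappa+G\quad\text{if }S\le T\text{ and }G\le\kappa,\qquad Z=\infty\quad\text{otherwise}.$$
Decisions are still made once per round.

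A controller can simulate this system by drawing $G$ at completion and, if $G>\kappa$, pretending that the job is still running. Its real reward is at least its simulated reward. Conversely, some job has $G>\kappa$ with probability at most $1/T$, so passing to ticks lowers $\mathrm{OPT}$ by at most one. We also replace $R$ by a Bernoulli$(R)$ bit, which preserves expected rewards. From now on we work in this system.

**Models.** A *model* $M$ specifies, for each arm and each tick $1\le a\le H$, numbers $0\le\gamma(a)\le h(a)\le1/2$. We omit arm indices when possible. The true model $M^*$ is
$$h(a)=\Pr(Z=a\mid Z\ge a),\qquad \gamma(a)=\mathbb E[R\mathbf 1\{Z=a\}\mid Z\ge a].$$
The construction of $Z$ ensures $h\le1/2$. With $\lambda(x)=-\ln(1-x)$, write
$$\Lambda(a)=\sum_{s\le a}\lambda(h(s)),\qquad\Gamma(a)=\sum_{s\le a}\gamma(s),\qquad\bar F(a)=\Pr(Z\ge a)=e^{-\Lambda(a-1)}.$$
Since $\Pr(Z=\infty)\ge2^{-\kappa}$, the true model satisfies $\sum_ah(a)\le\Lambda(H)\le\kappa$. Primes denote the corresponding quantities for another model $M'$.

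A *transcript* lists request types, decisions, and completion ticks. A *policy* is a possibly randomized controller that sees only the transcript and is feasible on every transcript. (After an outcome that it regards as impossible, it may simply stop.) When the model is known, past rewards carry no further information, so some deterministic policy attains $\mathrm{OPT}$.

**Usage.** Job $j$ is *active at tick $a$* if it runs in the round containing its $a$-th tick and $Z_j\ge a$. In that case, let $w_j(a)$ be the discount that it would receive by completing in that round. Otherwise let $w_j(a)=0$. The *usage* of a run is
$$u_i(a)=\sum_{j\text{ on arm }i}w_j(a),\qquad u_i(H+1)=0.$$
It is nonincreasing in $a$. The expected usage $\bar u$ and the value $V_M(\sigma)$ of a policy $\sigma$ in a model $M$ satisfy
$$V_M(\sigma)=\sum_{i,a}\bar u_i(a)\gamma_i(a),\qquad \bar u_i(a)h_i(a)\le\bar u_i(a)-\bar u_i(a+1).\tag{1}$$
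For nondecreasing radii $\varepsilon_i(a)\in[0,1]$ with $\varepsilon_i(0)=0$, define
$$\langle u,\varepsilon\rangle=\sum_{i,a}\big(u_i(a)-u_i(a+1)\big)\varepsilon_i(a)=\sum_{i,a}u_i(a)\big(\varepsilon_i(a)-\varepsilon_i(a-1)\big).$$
This expression is linear and monotone in $u$. It is at most $\|u\|:=\sum_i\max_a|u_i(a)|$.

**Short episodes.** For each integer $k$ with $K\le2^k\le T$, put
$$L_k=\lfloor T/2^k\rfloor,\qquad v_k=\mathrm{OPT}/2^k,\qquad\eta_k=\mathsf c_2\,\ell\,(\sqrt{L_k}+\Psi).$$
A *$k$-policy* starts from an empty system, runs for $L_k$ rounds, and spends at most $B/2^k$. No controller with these limits earns more than $v_k$ in expectation, since it could be repeated $2^k$ times.

**Theorem 1 (Division of the Oracle).** *There are nonempty families $\Sigma_k$ of $k$-policies and arrays $x_k\ge0$ with the following properties in the true model.*

1. *Every $\sigma\in\Sigma_k$ has value at least $v_k-\eta_k$.*
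2. *For every $\sigma\in\Sigma_{k-1}$, some $\sigma'\in\Sigma_k$ satisfies $\|\bar u^\sigma-2\bar u^{\sigma'}\|\le3\eta_{k-1}$.*
3. *Every $\sigma\in\Sigma_k$ satisfies $\mathbb E\|(u^\sigma-x_k)_+\|\le\eta_k$. For every $(i,a)$, some $\sigma\in\Sigma_k$ satisfies $\mathbb E(x_{k,i}(a)-u_i^\sigma(a))_+\le\eta_k$.*

Appendix A contains the proof. By item 2, short episodes can collect the data that longer episodes need. By item 3, even the largest relevant usage is routinely reached by some near-optimal policy. The algorithm does not need to know $\Sigma_k$ or $x_k$.

## 4 Algorithm Design

### 4.1 Reservoir Emulation

Let $\phi(n)=\min\{1,\mathsf c_1\ell/\sqrt n\}$, with $\phi(0)=1$. Fix integer sizes $n_i(a)\ge0$ that are nonincreasing in $a$, and set $\varepsilon_i(a)=\phi(n_i(a))$ for $a\ge1$. Let $A_i$ be the last tick with $\varepsilon_i(a)<1$, or zero if there is none.

A *fresh reservoir* has one row for each $(i,a)$ with $a\le A_i$. This row holds $n_i(a)$ Bernoulli$(h_i(a))$ bits, and all bits are independent. A model $M'$ is *close* if
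$$|\Lambda_i'(a)-\Lambda_i(a)|\le2\varepsilon_i(a),\qquad|\Gamma_i'(a)-\Gamma_i(a)|\le2\varepsilon_i(a)\qquad\text{for all }a\le A_i.$$
A *plan* is a pair $p=(M',\sigma)$. Write $u^p$ for the usage of $\sigma$ in $M'$, and define
$$\operatorname{score}(p)=V_{M'}(\sigma)-8\langle\bar u^p,\varepsilon\rangle.$$
To execute the plan, define for each arm the slowed cumulative hazard
$$\Lambda^\circ(a)=\max_{0\le s\le\min(a,A)}\big(\Lambda'(s)-3\varepsilon(s)\big).\tag{2}$$
Because $\varepsilon$ is nondecreasing, the increments satisfy $0\le\Delta\Lambda^\circ(a)\le\Delta\Lambda'(a)$.

**Algorithm 1: Reservoir Emulation of $(M',\sigma)$**

The policy $\sigma$ sees the real arrivals and controls virtual jobs. Start a real job whenever it starts a virtual one. Cancel the real job at the first opportunity after the virtual job completes or is cancelled.

At the end of each round, process the jobs in starting order, taking each through its ticks in that round. For a virtual job $j$ active at tick $a$, do the following.

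1. If the real lifetime satisfies $Z_j\ge a$, *record* the sample $(X,R_jX)$, where $X=\mathbf 1\{Z_j=a\}$.
2. If a sample was recorded and $a\le A$, append $X$ to row $a$ of its arm. Let $\hat h_j(a)$ be the mean of the enlarged row. Then delete a uniformly random bit of that row.
3. If step 2 was executed and $X=1$, set
$$E_j=\sum_{s<a}\lambda(\hat h_j(s))+\zeta,$$
where $\zeta$ is an $\mathrm{Exp}(1)$ variable conditioned on $\zeta\le\lambda(\hat h_j(a))$.
4. Toss an independent coin with success probability $1-\exp(\Delta\Lambda^\circ(a)-\Delta\Lambda'(a))$. Report a virtual completion if the coin succeeds, or if $E_j$ has been set and $E_j\le\Lambda^\circ(a)$.

After every decision, the real running jobs are a subset of the virtual running jobs, and the two systems have spent the same amount. Thus Algorithm 1 is feasible on every path, whether or not the model is accurate.

### 4.2 Phased Emulated Planning

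Exploration must cover every near-optimal plan while using few episodes, because each episode can lose pending value. We measure how well a usage $U$ covers a usage $u$ by
$$\Omega(u,U)=\sum_{i,a}\frac{u_i(a)-u_i(a+1)}{1+u_i(a)+U_i(a)}.$$
A *covering lottery* for a set $\Pi$ of plans is a law on $(p_1,\dots,p_K)\in\Pi^K$ such that
$$\mathbb E\,\Omega(u^p,u^{p_1}+\dots+u^{p_K})\le\ell\quad\text{for every }p\in\Pi.\tag{3}$$
Here the runs are independent given the plans. Lemma 4 shows that such a lottery exists.

Let $r=128\ell$, let $m$ be the least power of two with $m\ge2K\ell^2$, and put $Q=2rm=O(K\ell^3)$.

**Algorithm 2: Phased Emulated Planning**

If $T<2Q$, remain idle. Otherwise set $n\equiv0$ and let $\mathcal M$ contain all models. For $k=\lfloor\log_2T\rfloor,\dots,\log_2(2Q)$, in decreasing order, run the following phase.

1. **Select.** Consider all plans consisting of a model in $\mathcal M$ and a $k$-policy. Let $\Pi$ contain those whose score is within $\mathsf c_3\ell\eta_k$ of the supremum.
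2. **Find frontier plans.** For each arm $i$ and each $y\in\{1,2,4,\dots\}$ with $y\le L_k$, find the largest $a$, if any, for which some $p\in\Pi$ has $\Pr(u_i^p(a)\ge y)\ge1/2$. Retain one such plan.
3. **Run.** Run two batches of $r$ *trials*, each trial with its own reservoir. A trial has $m$ episodes: $K$ plans drawn afresh from a fixed covering lottery for $\Pi$, then $\ell$ copies of each frontier plan, then copies of a fixed plan in $\Pi$. Execute each episode by Algorithm 1, and discard all unfinished requests at its end.
4. **Update the sizes.** Let $N_i(a)$ be the number of samples that a trial records at $(i,a)$. Let $\operatorname{med}_i(a)$ be its $(r/2)$-th largest value in the first batch. Set $n_i(a)=\lfloor\operatorname{med}_i(a)/16\rfloor$, and update $\varepsilon$ and $A$.
5. **Update the models.** For each $a\le A_i$, take the first $n_i(a)$ first-batch samples at every tick $s\le a$, with means $(\hat h_s,\hat\gamma_s)$. Let $\mathcal M$ contain the models for which, at all such $(i,a)$, the values $\Lambda_i'(a)$ and $\Gamma_i'(a)$ lie within $\varepsilon_i(a)$ of $\sum_{s\le a}\lambda(\hat h_s)$ and $\sum_{s\le a}\hat\gamma_s$, respectively.
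6. **Refill.** Fill $2r$ new reservoirs with consecutive disjoint blocks of the completion bits recorded in the second batch. If there are too few bits, or if $\mathcal M$ is empty, stop.

The counts $N_i(a)$ are nonincreasing in $a$. Hence so are the new sizes, and the samples required in step 5 exist.

## 5 Theoretical Analysis

**Emulation under censoring.** The first guarantee applies to arbitrary policies.

**Theorem 2 (Distribution-Free Emulation).** *Fix a sequence of plans with close models and total duration at most $T$. Execute them in consecutive episodes by Algorithm 1, starting from one fresh reservoir.*

1. *The virtual transcripts are within negligible total variation of independent runs of the policies in their own models.*
2. *The expected real reward of an episode with plan $p$ is at least $\operatorname{score}(p)-1$.*
3. *Let $U$ be the total virtual usage and let $N$ count the recorded samples. Except with negligible probability, $\phi(N_i(a))\le3\phi(\bar F_i(a)U_i(a))$ for all $(i,a)$.*

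The proof is in Appendix B.2. Item 1 holds even when the true and estimated lifetime laws are far apart in total variation.

**Hard-budget regret.** Combining emulation with Theorem 1 gives the main result, proved in Appendix B.4.

**Theorem 3 (Regret under Arbitrary Congestion).** *Under Assumption 1, Algorithm 2 satisfies the capacity and budget constraints on every path, and*
$$\mathrm{Reg}(T)=O\big(\sqrt{KT}\,\log^{7/2}T+K\Psi\log^6T\big).$$
*The implied constant is absolute.*

For $g(d)=e^{-\alpha d}$, the bound is $\widetilde O(\sqrt{KT}+K/\alpha)$. For a deadline of $D$ rounds, it is $\widetilde O(\sqrt{KT}+KD)$. If $g(d)=O(d^{-1/2})$, it is $\widetilde O(\sqrt{KT})$, the rate of a bandit with no delay, budget, or congestion.

**Lower bounds.** Both terms are necessary.

**Theorem 4 (Matching Lower Bound).** *Let $4\le K\le T$, and let $g$ be any nonincreasing kernel with $g(0)=1$. There is a system with one request type, kernel $g$, and zero prices in which every learner has, for some outcome laws,*
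$$\mathrm{Reg}(T)\ge c\left(\sqrt{KT}+\frac{K\Psi}{1+\ln T}\right),$$
*where $c>0$ is absolute. If cancellation is forbidden, regret at least $T/2$ can be forced with two arms.*

The proof is in Appendix C.

## 6 Conclusion

The minimax regret of budgeted, delay-discounted routing with congestion is $\widetilde\Theta(\sqrt{KT}+K\Psi)$. The rate previously guaranteed for exogenous delays therefore remains achievable against the optimal adaptive scheduler.

The lower bound concerns the worst capacity constraint, and particular systems may be easier. The upper bound assumes a known arrival law and service times that do not depend on other running jobs. It does not cover pausing and resuming a job. Algorithm 1 takes a constant number of operations per active tick, but the planning steps of Algorithm 2 optimize over all policies. Making those steps efficient in structured systems remains open.

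## References

N. Alon. Splitting necklaces. *Advances in Mathematics*, 63, 1987.

Anonymous. The price of waiting: Budgeted online routing for latency-tiered LLM services. ICLR submission, 2027.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32, 2002.

A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. *Journal of the ACM*, 65, 2018.

S. Cayci, A. Eryilmaz, and R. Srikant. Continuous-time multi-armed bandits with controlled restarts. arXiv:2007.00081, 2020.

Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. Group fairness in committee selection. *ACM Transactions on Economics and Computation*, 8, 2020.

W. Choi, S. Bae, and D. Lee. Nonpreemptive scheduling while learning context-dependent service rates. arXiv:2609.37660, 2026.

A. Cohen, V. Subramanian, and Y. Zhang. Learning-based optimal admission control in a single server queuing system. arXiv:2212.11316, 2022.

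D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.

N. Gast, B. Gaujal, and A. Obrecht. Scheduling jobs with unknown size distribution in a M/G/1 queue: the shifted empirical Gittins. arXiv:2606.24703, 2026.

C. Hobby and J. Rice. A moment problem in $L_1$ approximation. *Proceedings of the AMS*, 16, 1965.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11, 2010.

T. Lancewicki, S. Segal, T. Koren, and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*, 2021.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32, 1986.

B. Moseley, H. Newman, K. Pruhs, and R. Zhou. Robust Gittins for stochastic scheduling. arXiv:2504.10743, 2025.

V. Saketos, W. Réveillard, A. Proutière, S. Dalleiger, and M. Xiao. To defer or not to defer? Online learning with LLMs and congested experts. arXiv:2610.15128, 2026.

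V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

L. Weber, A. Bušić, and J. Zhu. Reinforcement learning and regret bounds for admission control. arXiv:2406.04766, 2024.

Z. Zhuo and V. Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.

## A Analysis for the Budgeted Oracle

We divide each realized oracle transcript into equal shares. We then show that a non-anticipating policy can follow a share, although the share is chosen with hindsight.

### A.1 From transcripts to shares

Let $P$ be the law of the transcript $\omega$ of an optimal deterministic policy. It has finite support. To the request arriving in round $t$, assign its price, its usage $u^t$, and a credit $\rho^t\in[0,1]$. The credit is $w(Z)\gamma(Z)/h(Z)$ if the request completes, and zero otherwise. Thus $\mathbb E\sum_t\rho^t=\mathrm{OPT}$.

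Spread these quantities uniformly over $(t-1,t]$. This defines the price, usage $u(I)$, and credit $\rho(I)$ of a set $I\subseteq[0,T]$.

The Hobby–Rice theorem states that, for any $d$ integrable functions on an interval, at most $d$ cuts produce pieces that can be placed in two groups with equal integrals of every function. Apply it recursively to length, price, and credit, each restricted to the current set. At depth $k$ we obtain $2^k$ *shares* of $\omega$. Each share is a union of at most $1+3k$ intervals. It has length $T/2^k$, price at most $B/2^k$, and credit $2^{-k}\sum_t\rho^t$.

Next we remove some rare transcripts. Start with
$$\mathcal G=\Big\{\omega:P(\omega)>0,\ \sum_t\rho^t\ge\mathrm{OPT}-1\Big\}.$$
Total credit lies in $[0,T]$, so $P(\mathcal G)\ge1/T$. Define
$$Y_{k,i,a}(\omega)=\Big\lceil\max_{I\text{ of depth }k}u(I)_i(a)\Big\rceil\in\{0,\dots,T\}.$$
There are $n_*=T^{O(1)}$ events of the form $\{Y_{k,i,a}=y\}$. Put $p_*=1/(2Tn_*)$. While one of these events meets $\mathcal G$ in positive probability less than $p_*$, remove it from $\mathcal G$.

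Each event is removed at most once, so the final set $\mathcal G$ is nonempty. Each of the events that still meets $\mathcal G$ does so in probability at least $p_*$. Set $x_{k,i}(a)=\max_{\mathcal G}Y_{k,i,a}$.

A *depth-$k$ script* is a joint law of $(\omega,I)$ in which $I$ is a depth-$k$ share of $\omega$, and the law of $\omega$ is supported on $\mathcal G$ with density at most $1/p_*$ relative to $P$.

### A.2 Following a share online

**Lemma 1 (Online realization).** *For every depth-$k$ script, there is a $k$-policy $\sigma$, coupled to the script, such that*
$$\mathbb E\|u^\sigma-u(I)\|\le\eta_k-1,\qquad V_{M^*}(\sigma)\ge\mathbb E\rho(I)-(\eta_k-1).$$

*Proof.* Let $J$ be the set of rounds whose unit intervals lie in $I$, up to endpoints. Then $|J|\le L_k$, and $J$ consists of at most $1+3k$ runs of consecutive rounds, called windows. At most $2(1+3k)$ other rounds meet $I$ in positive length.

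There are at most $(T+1)^{2(1+3k)}$ possible sets $J$. Let $\mu$ be the script's law of $\omega$, and let $\mu_J$ be its conditional law given $J$. Mutual information is at most entropy, so
$$\mathbb E\,\mathrm{KL}(\mu_J\|P)\le\mathrm{KL}(\mu\|P)+\operatorname{Ent}(J)\le\ln(1/p_*)+\operatorname{Ent}(J)\le C\ell^2.\tag{4}$$

*The policy.* Draw $J$, and match its rounds in order with real rounds $1,\dots,|J|$. Generate $\omega\sim\mu_J$ chronologically, one request type or job tick at a time, using the conditional laws under $\mu_J$.

In a matched round, couple the script's type maximally with the real type. If they agree, link the two requests. Start and cancel a linked real request whenever the script does. At each tick of a linked job, couple the script's outcome maximally with the real outcome. A disagreement breaks the link, and all links end with their window. Discard unlinked real requests, cancelling them at the next decision if they are running. Generate all other script outcomes privately.

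Real outcomes are fresh, so the generated transcript has law $\mu_J$. Complete the coupling by drawing $I$ given $(\omega,J)$. After each decision, the real running jobs are a subset of those in the script. Real spending is at most the price of $I$. Hence $\sigma$ is a $k$-policy.

*Disagreements.* At a linked tick, let $q$ and $h$ be the script's and the real conditional completion probabilities. The outcomes disagree with probability
$$|q-h|\le\sqrt{2\max(q,h)\,\mathrm{kl}(q\|h)},$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. With probability $\max(q,h)$, at least one of the two jobs completes, which ends the link. The expected sum of $\max(q,h)$ over linked ticks is therefore at most $L_k$.

There are at most $L_k$ coupled type draws. For these, Pinsker's inequality gives the same bound with $1$ in place of $\max(q,h)$. By Cauchy–Schwarz, the chain rule for relative entropy, and (4), the expected number of disagreements is at most $\sqrt{4L_k\cdot C\ell^2}$.

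*Errors.* Each disagreement changes the credit, and the usage in $\|\cdot\|$, by at most one. The same holds for each partially covered round. A request that arrives $d$ rounds before the first round after its window loses at most $g(d)$ in either quantity when the window ends. These losses total at most $\sum_{d=1}^{L_k}g(d)\le\Psi$ per window, because $L_k\le\lfloor T/K\rfloor$.

Both expected errors are thus at most $C\ell\sqrt{L_k}+(1+3k)(\Psi+2)$. This is at most $\eta_k-1$ for large $\mathsf c_2$. ∎

### A.3 Proof of Theorem 1

Let $\Sigma_k$ consist of the policies that Lemma 1 assigns to depth-$k$ scripts. Item 1 follows from $\rho(I)\ge v_k-1$.

For item 2, take the script of $\sigma$ and replace $I$ by one of its two children, chosen uniformly. This is a depth-$k$ script with exactly half the expected usage. Its policy $\sigma'$ satisfies $\|\bar u^\sigma-2\bar u^{\sigma'}\|\le\eta_{k-1}+2\eta_k\le3\eta_{k-1}$.

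For item 3, every script has $u(I)\le x_k$, which gives the first claim. Given $(i,a)$, condition $P$ on $\mathcal G\cap\{Y_{k,i,a}=x_{k,i}(a)\}$ and choose a share that maximizes $u(I)_i(a)$. The conditioning event has probability at least $p_*$, so this is a script. It has $u(I)_i(a)\ge x_{k,i}(a)-1$, which gives the second claim. It also shows that $\Sigma_k$ is nonempty. ∎

## B Regret Analysis

### B.1 Confidence for cumulative hazards

A *sample of tick $s$* has the law of $(\mathbf 1\{Z=s\},R\mathbf 1\{Z=s\})$ given $Z\ge s$.

**Lemma 2 (Cumulative concentration).** *Fix an arm, a tick $a$, and integers $n_1,\dots,n_a\ge n$ with $\phi(n)<1$. Let $(\hat h_s,\hat\gamma_s)$ be the mean of $n_s$ samples of tick $s$, with all samples independent. Except with negligible probability,*
$$\Big|\sum_{s\le a}\lambda(\hat h_s)-\Lambda(a)\Big|\le\phi(n),\qquad\Big|\sum_{s\le a}\hat\gamma_s-\Gamma(a)\Big|\le\phi(n).$$

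*Proof.* We have $n>\mathsf c_1^2\ell^2$, and Hoeffding's inequality gives $\Pr(\hat h_s>3/4)\le e^{-n/8}$. We may therefore replace $\lambda$ by the $4$-Lipschitz function $\tilde\lambda(x)=\lambda(\min\{x,3/4\})$.

For $h\le1/2$ and $x\in[0,1]$,
$$\Big|\tilde\lambda(x)-\lambda(h)-\frac{x-h}{1-h}\Big|\le C(x-h)^2.$$
The bias of $\sum_s\tilde\lambda(\hat h_s)$ is thus at most $C\sum_sh(s)/n\le C\ell/n$.

Expose the samples one at a time. The Doob martingale of this sum has increments at most $4/n$ in absolute value. Its total conditional variance is at most $\sum_s16h(s)/n_s\le16\ell/n$. For increments bounded by $b$ and variance bounded by $v$, Freedman's inequality (1975) bounds the probability of a deviation $t$ by $2\exp(-t^2/(2v+2bt/3))$. The deviation is therefore at most $C\ell/\sqrt n$, except with probability $2e^{-\ell}$.

The same argument applies to $\sum_s\hat\gamma_s$. This sum is unbiased, and each sample has variance at most $h(s)$. Taking $\mathsf c_1$ large proves both bounds. ∎

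### B.2 Proof of Theorem 2

For the analysis, we define $E_j$ for every job. Put $\hat h_j(a)=h(a)$ for $a>A$, and let $\hat\Lambda_j(a)=\sum_{s\le a}\lambda(\hat h_j(s))$. If a completion is recorded after tick $A$, define $E_j$ by the formula in step 3. If no completion is recorded, let $E_j=\hat\Lambda_j(\tau)+\zeta$, where $\tau$ is the last recorded tick and $\zeta$ is a fresh $\mathrm{Exp}(1)$ variable. Step 4 does not use these additional values.

**Lemma 3 (The reservoir stays fresh).** *Start from a fresh reservoir and apply steps 1–3 to one job $j$ at ticks $1,\dots,b$, where $b$ is fixed. Then $E_j\sim\mathrm{Exp}(1)$. The resulting row sums have the law of a fresh reservoir and are independent of $E_j$.*

*Proof.* Draw independent bits $X_a\sim\mathrm{Bernoulli}(h(a))$ for all ticks, and let the real job complete at the first bit equal to one. For $a\le A$, let $d_a$ be the sum of row $a$ and $X_a$. By exchangeability, given $d=(d_a)$, the bits $X_a$ are independent with means $\hat h_j(a)$. Here $\hat h_j(a)=d_a/(n(a)+1)$ for $a\le A$.

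Divide $[0,\infty)$ into consecutive intervals of lengths $\lambda(\hat h_j(1)),\dots,\lambda(\hat h_j(b))$, followed by a tail. An exponential variable that reaches interval $a$ falls in it with probability $\hat h_j(a)$. The construction of $E_j$ selects an interval or the tail with exactly these probabilities, and then uses the correct conditional law within it. Hence $E_j\sim\mathrm{Exp}(1)$ given $d$.

Let $\tau$ be the last recorded tick, which is a stopping time for $(X_a)$. The new sum of row $a$ is $d_a-X_a'$, where $X_a'$ is the deleted bit if $a\le\tau$, and $X_a'=X_a$ otherwise. Given $d,\tau,X_1,\dots,X_\tau$ and $E_j$, the bits $X_a'$ are independent with means $\hat h_j(a)$.

It follows that $(d,X')$ is independent of $E_j$ and has the law of $(d,(X_a)_{a\le A})$. Since $d_a-X_a$ is the original row sum, the claim follows. ∎

Only row sums affect the law of the emulator, so Lemma 3 allows the reservoir to be reused.

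*Step 1: good jobs.* Call job $j$ *good* if $|\hat\Lambda_j(a)-\Lambda(a)|\le\varepsilon(a)$ at every recorded tick. The conditions for $a>A$ follow from the condition at $A$. Closeness and (2) give
$$\Lambda^\circ(a)\le\max_{0\le s\le\min(a,A)}\big(\Lambda(s)-\varepsilon(s)\big)\ \text{ for all }a,\qquad\Lambda^\circ(a)\ge\Lambda(a)-5\varepsilon(a)\ \text{ for }a\le A.\tag{5}$$
The *ideal rule* reports completion when the coin succeeds or $E_j\le\Lambda^\circ(a)$. A good job that is virtually active at tick $a$ has two properties, almost surely.

**(a)** Step 4 agrees with the ideal rule. This is immediate if step 3 has set $E_j$. Otherwise the real job has survived tick $\min(a,A)$, and (5) gives $E_j>\hat\Lambda_j(\min(a,A))\ge\Lambda^\circ(a)$.

**(b)** If $E_j>\Lambda(a-1)+\varepsilon(a-1)$, then tick $a$ is recorded. Indeed, a real completion at a tick $s<a$ would imply $E_j\le\hat\Lambda_j(s)\le\Lambda(a-1)+\varepsilon(a-1)$.

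*Step 2: adaptive and concurrent jobs.* In the *ideal process*, the $E_j$ are independent $\mathrm{Exp}(1)$ variables and every job uses the ideal rule. An active job then survives tick $a$ with probability $e^{-\Delta\Lambda'(a)}=1-h'(a)$. The episodes are therefore independent runs in their own models.

Fix the request types, the policies' random seeds, and the coins. Number the jobs in starting order. Let $\mathsf H_j$ be the process in which jobs $1,\dots,j-1$ are ideal and do not touch the reservoir, while the remaining jobs use Algorithm 1. Thus $\mathsf H_1$ is the real process and $\mathsf H_{T+1}$ is ideal.

All running jobs age at the same speed, so each row is accessed in starting order. In $\mathsf H_j$, job $j$ therefore meets only untouched rows, and its arm is determined before any row is accessed. By Lemma 2 and a union bound over ticks, job $j$ fails to be good with probability at most a negligible $\delta$. We count a job that is never started as good.

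Let $O_j$ consist of the complete virtual transcript, all the variables $E_1,E_2,\dots$, and the indicators of goodness for the jobs after $j$. We claim that, for every event $\mathcal E$,
$$\Pr_{\mathsf H_j}(O_j\in\mathcal E,\ j\text{ is good})\le\Pr_{\mathsf H_{j+1}}(O_j\in\mathcal E).\tag{6}$$
It suffices to prove this on the event that the virtual transcript equals a fixed $\omega$. If $\omega$ has fewer than $j$ jobs, the two sides are equal. Otherwise, $\omega$ specifies the arm, starting round, and last active tick of every job. Consider the process that is forced to follow this schedule, whatever the completion rules report. With the same underlying randomness, the adaptive process produces $\omega$ exactly when all reports in the forced process agree with $\omega$. On this event the two processes coincide.

In the forced process, jobs can be processed completely one after another, since this preserves the order of access to each row. By (a), when job $j$ is good we may replace its reports by those of the ideal rule. After that replacement, dropping the requirement of goodness can only increase the probability. By Lemma 3, $E_j$ and the reservoir passed to later jobs have the same joint law as in the forced version of $\mathsf H_{j+1}$. This proves (6).

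By (6), the laws of $O_j$ under $\mathsf H_j$ and $\mathsf H_{j+1}$ are within total variation $\delta$. Consequently,
$$\Pr_{\mathsf H_j}(\text{all jobs}\ge j\text{ are good})\ge\Pr_{\mathsf H_{j+1}}(\text{all jobs}>j\text{ are good})-2\delta.$$
Sum over $j$ and average over the fixed randomness. All jobs in the real process are good with probability at least $1-2T\delta$. The joint law of the virtual transcript and the $E_j$ is within $T\delta$ of the ideal law. This proves item 1.

*Step 3: reward.* Whether a tick is recorded, and its virtual weight $w_j(a)$, are determined before its outcome is examined. The expected real reward of an episode is therefore at least
$$\mathbb E\sum_{j,a}w_j(a)\gamma(a)\mathbf 1\{\text{tick }a\text{ of job }j\text{ is recorded}\}.$$
The sum is at most $T\kappa$. By Step 2, we may apply (b) and pass to the ideal process at a total cost of at most one.

In the ideal process, given the past and activity at tick $a$, the overshoot $E_j-\Lambda^\circ(a-1)$ is $\mathrm{Exp}(1)$. By (5), the condition in (b) holds with conditional probability at least $(1-6\varepsilon(a))_+$. This lower bound is zero for $a>A$.

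Put $z(a)=\bar u^p(a)(1-6\varepsilon(a))_+$. The expected reward is at least $\sum_{i,a}z\gamma-1$. Since $z$ is nonincreasing and vanishes after $A$, summation by parts and closeness give
$$\sum_{i,a}z(\gamma'-\gamma)\le2\langle z,\varepsilon\rangle\le2\langle\bar u^p,\varepsilon\rangle.$$
Moreover, $\gamma'\le h'$ and (1) give
$$\sum_{i,a}(\bar u^p-z)\gamma'\le6\sum_{i,a}\bar u^ph'\varepsilon\le6\langle\bar u^p,\varepsilon\rangle.$$
Together with $V_{M'}(\sigma)=\sum_{i,a}\bar u^p\gamma'$, these bounds prove item 2.

*Step 4: samples.* Fix $(i,a)$. In the ideal process, the overshoots of successive jobs that become active at $(i,a)$ can be read from an i.i.d. exponential sequence. Each exceeds $\Lambda(a-1)+1$ with probability $\bar F(a)/e$, and this implies the condition in (b).

Apply the Chernoff bound to every prefix of length $b\le T$ with $b\bar F(a)/e\ge8\ell$. Except with negligible probability, each such prefix has at least $b\bar F(a)/6$ exceedances. At least $U(a)$ jobs become active at this tick. Transferring this event to the real process by Step 2, we get $N(a)\ge\bar F(a)U(a)/6$ whenever $\bar F(a)U(a)\ge8e\ell$. In the remaining case $\phi(\bar F(a)U(a))=1$. Since $\phi(x/6)\le3\phi(x)$, a union bound over $(i,a)$ proves item 3. ∎

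### B.3 Coverage of near-optimal plans

**Lemma 4 (Covering lottery).** *Every nonempty set $\Pi$ of plans of duration $L\le T$ has a covering lottery.*

*Proof.* Usage takes finitely many values. Hence there is a finite $\Pi_0\subseteq\Pi$ such that the usage law of each plan in $\Pi$ is within total variation $1/T$ of that of a plan in $\Pi_0$.

Fix any distribution on $\Pi_0$, and draw $p_0,\dots,p_K$ independently from it. Put $D=\sum_{j=0}^Ku^{p_j}$. By exchangeability,
$$\mathbb E\,\Omega\Big(u^{p_0},\sum_{j=1}^Ku^{p_j}\Big)=\frac1{K+1}\,\mathbb E\sum_{i,a}\frac{D_i(a)-D_i(a+1)}{1+D_i(a)}\le\ln\big(1+(K+1)L\big).$$
The inequality holds because each summand is at most $\ln(1+D_i(a))-\ln(1+D_i(a+1))$.

By the minimax theorem for finite games, a single law on $\Pi_0^K$ achieves this bound against every $p_0\in\Pi_0$. Since $0\le\Omega\le L$, extending the bound to $\Pi$ adds at most one. The total is at most $\ell$. ∎

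**Lemma 5 (Coverage of the reference policies).** *Suppose that, in phase $k$, all models in $\mathcal M$ are close and $(M^*,\sigma)\in\Pi$ for all $\sigma\in\Sigma_k$. Let $N$ be the counts in one trial with a fresh reservoir. Then every $\sigma\in\Sigma_k$ satisfies*
$$\sum_{i,a}\big(\bar u_i^\sigma(a)-\bar u_i^\sigma(a+1)\big)\,\mathbb E\,\phi(N_i(a))\le C\ell\eta_k.$$

*Proof.* Omit the subscript $k$. Let $U$ be the trial's total virtual usage, and let $u$ be the usage of an independent run of $\sigma$ in $M^*$. Put $e(a)=u(a)-u(a+1)$ and $W(a)=1+u(a)+U(a)$. We must bound $\mathbb E\sum_{i,a}e\,\phi(N)$. The sum is at most $L$, so negligible events contribute at most a constant.

Suppose that $x_i(a)\ge4\eta$. By Theorem 1(3) and Markov's inequality, some policy in $\Sigma_k$ has usage at least $x_i(a)/2$ at $(i,a)$ with probability at least $1/2$. Let $y$ be the largest power of two not exceeding $x_i(a)/2$. The frontier plan for $(i,y)$ has usage at least $y$, at a tick no earlier than $a$, with probability at least $1/2$. Usage is nonincreasing, and this plan is run $\ell$ times. By Theorem 2(1), except with negligible probability,
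$$x_i(a)\le4(U_i(a)+\eta)\quad\text{for all }(i,a).\tag{7}$$

First consider the ticks with $u(a)>2x(a)$. On each arm, their total $e$-mass is at most $u(a_0)\le2(u(a_0)-x(a_0))$, where $a_0$ is the first such tick. By Theorem 1(3), they contribute at most $2\eta$ in expectation.

At every other tick, (7) gives $W\le9(U+\eta)$. If $U\le\eta$, then $\phi(N)\le1\le18\eta/W$. If $U>\eta$, then $W\le18U$, and Theorem 2(3) gives
$$\phi(N)\le C\ell\min\big\{1,(\bar FW)^{-1/2}\big\}\le C\ell\Big(\frac{\sqrt L}W+f\Big),\qquad f(a):=\min\Big\{1,\frac1{\sqrt L\,\bar F(a)}\Big\}.$$
The second inequality is the arithmetic–geometric mean inequality.

Now $\sum_{i,a}e/W=\Omega(u,U)$, and $\Omega$ is nonincreasing in $U$. By (3) and Theorem 2(1), its expectation is at most $\ell+1$.

It remains to bound $\mathbb E\sum_{i,a}ef$. Since $f$ is nondecreasing, job $j$ contributes at most $f(\min\{Z_j,H\})$, where $Z_j$ is its uncensored lifetime. We have $\Pr(\bar F(\min\{Z,H\})\le s)\le s$ for all $s\in[0,1]$. Hence each fresh job contributes in expectation at most
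$$\int_0^1\min\{1,1/(s\sqrt L)\}\,ds\le\ell/\sqrt L.$$
At most $L$ jobs are started, so $\mathbb E\sum_{i,a}ef\le\ell\sqrt L$.

The total is at most $C(\ell\eta+\ell^2\sqrt L)\le C\ell\eta$. ∎

### B.4 Proof of Theorem 3

If $T<2Q$, the regret is at most $2Q$, which is within the claimed bound. Assume that $T\ge2Q$.

**Feasibility.** Phase $k$ has $Q$ episodes. Each uses at most a fraction $2^{-k}$ of the horizon and of the budget. Summing over the phases gives
$$Q\sum_k2^{-k}=1-Q\,2^{-\lfloor\log_2T\rfloor}\le1.\tag{8}$$
Together with the feasibility of Algorithm 1, this proves the pathwise claims.

**Independence.** A sample is chosen for recording before its outcome is examined. We may therefore read the samples of each phase, batch, arm, and tick from a separate i.i.d. sequence.

For the analysis, let step 6 of Algorithm 2 read as many entries as it needs from the second-batch sequences, even if they were not recorded. This changes the algorithm only if a shortage occurs, which we show is negligible.

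For a given phase, let $\mathcal F$ be the history through the first batch of the preceding phase. It determines $\mathcal M$, $n$, and $\Pi$, and it is independent of the sequences used to fill the current reservoirs. The current phase depends on the preceding second batch only through these reservoirs. Given $\mathcal F$, the reservoirs are thus fresh and independent, and the $2r$ trials are i.i.d.

**Sound phases.** Call phase $k$ *sound* if $M^*\in\mathcal M$ and
$$\langle\bar u^\sigma,\varepsilon\rangle\le\mathsf c_4\ell\eta_k\quad\text{for all }\sigma\in\Sigma_k.$$
This event is determined by $\mathcal F$. The first phase is sound because its episodes have length one. In a sound phase, every model in $\mathcal M$ is close, by the triangle inequality.

A controller that knows $M^*$ can generate a fresh reservoir itself. Theorem 2(2) therefore shows that every score in a sound phase is at most $v_k+1$. By Theorem 1(1), every $\sigma\in\Sigma_k$ has
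$$\operatorname{score}(M^*,\sigma)\ge v_k-\eta_k-8\mathsf c_4\ell\eta_k.$$
Take $\mathsf c_3=8\mathsf c_4+2$. All these plans then belong to $\Pi$, so Lemma 5 applies. By Theorem 2(2), every episode of the phase also has conditional expected reward at least
$$v_k-2\mathsf c_3\ell\eta_k.\tag{9}$$

**Soundness propagates.** Condition on $\mathcal F$ in a sound phase, and fix $(i,a)$. For the count $N$ of one trial, define the integer quantiles
$$q_-=\min\{q:\Pr(N\le q)\ge1/4\},\qquad q_+=\max\{q:\Pr(N\ge q)\ge1/4\}.$$
By Hoeffding's inequality, except with negligible probability, $q_-\le\operatorname{med}\le q_+$ and at least $r/8$ second-batch trials have $N\ge q_+$. The second batch then supplies at least $r\operatorname{med}/8\ge2r\lfloor\operatorname{med}/16\rfloor$ bits, so there is no shortage. The next radius $\varepsilon^+$ satisfies
$$\varepsilon_i^+(a)=\phi(\lfloor\operatorname{med}/16\rfloor)\le6\phi(q_-)\le24\,\mathbb E\,\phi(N_i(a)).$$
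Take a union bound over $(i,a)$. Lemma 5 gives $\langle\bar u^{\sigma'},\varepsilon^+\rangle\le C\ell\eta_k$ simultaneously for all $\sigma'\in\Sigma_k$. By Theorem 1(2), every $\sigma\in\Sigma_{k-1}$ then satisfies
$$\langle\bar u^\sigma,\varepsilon^+\rangle\le2C\ell\eta_k+3\eta_{k-1}\le\mathsf c_4\ell\eta_{k-1}.$$
The last inequality holds for a fixed $\mathsf c_4$, because $C$ does not depend on $\mathsf c_3$ or $\mathsf c_4$.

Finally, apply Lemma 2 to the first-batch sequences for every arm, tick, and deterministic prefix length at most $T$. Except with negligible probability, $M^*$ belongs to the next confidence set. Thus, except with negligible probability, all phases are sound and no shortage occurs.

**Summation.** By (8), $\mathrm{OPT}-Q\sum_kv_k\le2Q$. Negligible events and the reduction to ticks cost $O(1)$. Summing (9) over the at most $\ell$ phases, all of which have $2^k\ge2Q$, yields
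$$\mathrm{Reg}(T)=O\Big(Q+Q\ell^2\sum_k\big(\sqrt{T/2^k}+\Psi\big)\Big)=O\big(\ell^2\sqrt{QT}+\ell^3Q\Psi\big).$$
Substituting $Q=O(K\ell^3)$ and $\ell=O(\log T)$ completes the proof. ∎

## C Lower Bound Analysis

We prove Theorem 4 in the original model of Section 2.

**The statistical term.** Let all arms share one slot, and let $S=1$. Any learner can be simulated by a $K$-armed bandit algorithm that earns at least as much: it pulls the same arms, and pulls an arbitrary arm in idle rounds. Since $g(0)=1$, the oracle earns $T$ times the best mean. For $2\le K\le T$, every bandit algorithm has expected regret at least an absolute constant times $\sqrt{KT}$ on some Bernoulli instance (Auer et al., 2002).

**The delay term.** Fix an integer $1\le s\le T/K$. Let $\mathcal C$ allow only one arm to run at a time, with at most $s$ concurrent jobs. All service times equal $s$. One uniformly chosen arm has reward one, and the others have reward zero. By starting every request immediately on the good arm, the oracle earns $(T-s+1)g(s-1)$.

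Every completion on the good arm earns at most $g(s-1)$ and occupies one slot for $s$ rounds. There are $s$ slots. A learner's reward is therefore at most $g(s-1)$ times the number of rounds in which the good arm runs.

Fix the learner's random seed and run it with all rewards equal to zero. Order the arms by their first completion, placing the arms that never complete last. Let $b$ be the position of the good arm, which is uniform on $\{1,\dots,K\}$. The actual run agrees with the zero-reward run until the good arm first completes.

If the good arm completes, then $b-1$ other arms have each occupied the system for at least $s$ rounds. The learner earns at most $(T-s(b-1))g(s-1)$. The same bound holds if the good arm never completes, since the reward is then zero. Averaging over $b$ and the seed gives regret at least
$$\Big(\frac{s(K-1)}2-s+1\Big)g(s-1)\ge\frac K8\,s\,g(s-1).$$
Choose $s$ to maximize the last expression. Since
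$$\Psi=\sum_{s=1}^{\lfloor T/K\rfloor}g(s-1)\le(1+\ln T)\max_{s\le T/K}s\,g(s-1),$$
the regret is at least $K\Psi/(8(1+\ln T))$. Taking whichever of the two systems gives the larger bound proves the first claim.

**Necessity of cancellation.** Let two arms share one slot. One arm, chosen uniformly, has $(R,S)=(1,1)$, and the other has $S=\infty$. The oracle earns $T$. Without cancellation, the first job that the learner starts blocks the slot forever with probability $1/2$. The learner's expected reward is at most $T/2$. ∎
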